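# Optimal Complexity of Deterministic Gradient Methods with Own-Variable Delays for Smooth Convex–Concave Minimax Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study convex–concave minimax problems in which each player's partial gradient is evaluated at a stale copy of its own variable and at the current variable of its opponent. The delay is constant or cyclic with bound $\tau$. Each partial gradient is $L$-Lipschitz in the own variable and $C$-Lipschitz in the opponent's variable, and both feasible sets lie in balls of radius $R$. For $\varepsilon\le LR^2/200$, we prove that the dimension-free deterministic complexity of reaching duality gap $\varepsilon$ is

$$\Theta\Big(\frac{CR^2}{\varepsilon}+(\tau+1)\Big[\frac{\sqrt{L\min\{L,C\}}\,R^2}{\varepsilon}+\sqrt{\frac{LR^2}{\varepsilon}}\Big]\Big).$$

Hence, the delay costs a factor $\Theta(1+\tau\min\{1,L/C\})$. The middle term is absent for bilinear coupling, and we obtain it from a new piecewise quadratic construction. For $\tau=0$, the same construction shows that the rate of Wang and Li for strongly convex–strongly concave problems is optimal among deterministic methods, up to logarithms of the condition numbers.

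**Keywords:** delay; lower complexity bound; minimax problem; non-bilinear coupling; saddle point

## 1. Introduction

This work determines the cost of stale gradients for the problem

$$\min_{u\in\mathcal X}\max_{v\in\mathcal Y}F(u,v),\tag{1}$$

where $F:\mathbb R^p\times\mathbb R^r\to\mathbb R$ is smooth and convex–concave, and $\mathcal X,\mathcal Y$ are closed convex sets.

Starting from the subgradient method of Nedić and Ozdaglar [3], Arunrat and Nimana [2] proposed to update the two players with

$$\nabla_uF(u[k-\tau_k],v[k])\qquad\text{and}\qquad\nabla_vF(u[k],v[k-\mu_k]),\tag{2}$$

or with the corresponding subgradients. Only the variable being differentiated is stale. Feesantia, Arunrat, and Nimana [1] extended this scheme to finite sums, observed good numerical behavior under cyclic delays, and asked how the delay bound should be selected.

To answer that question, one must know how much delay the information (2) can absorb. In the nonsmooth class, pure minimization is already as hard as (1) [4], so the worst case does not involve the opponent. The smooth class, which contains the test problems of [1], is different. There, minimization takes $\Theta(\varepsilon^{-1/2})$ steps, whereas (1) takes $\Theta(\varepsilon^{-1})$ steps [5,6]. One may therefore hope that an own-variable delay multiplies only the smaller quantity. This is true for bilinear coupling (Remark 4), and we show that it is false in general.

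Other delay models have received more attention. When both arguments are stale, Adibi, Mitra, and Hassani [7] proved an $O(\sqrt{\tau/N})$ rate for delayed extragradient. Censor and Shehu [8] showed that such a delay multiplies the optimal complexity of Lipschitz monotone variational inequalities by a factor of order $\tau$, even for randomized methods. The works [9,10] keep the own variable current and communicate the opponent's variable rarely. None of these results determines the complexity under (2).

On the other hand, a related gap exists without any delay. Let $C\le L$, and let $F$ be $\sigma_u$-strongly convex and $\sigma_v$-strongly concave. The lower bound of Zhang, Hong, and Zhang [11] and the upper bound of Wang and Li [12] are, respectively,

$$\Omega\Big(\sqrt{\frac L{\sigma_u}+\frac L{\sigma_v}+\frac{C^2}{\sigma_u\sigma_v}}\,\log\frac1\varepsilon\Big)\quad\text{and}\quad\widetilde O\Big(\sqrt{\frac L{\sigma_u}+\frac L{\sigma_v}+\frac{LC}{\sigma_u\sigma_v}}\,\log\frac1\varepsilon\Big),\tag{3}$$

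where $\widetilde O$ hides powers of $\log(L^2/(\sigma_u\sigma_v))$. The lower bound is attained for bilinear coupling [13,14]. To our knowledge, it has remained open which expression is correct for general coupling.

We prove the following results for deterministic methods, with no restriction on the dimension.

- For constant or cyclic delays, equal radii, and $\varepsilon\le LR^2/200$, the complexity under (2) is the expression in the abstract, up to absolute constants (Theorem 5).
- For $C\le L$ and $\max\{\sigma_u,\sigma_v\}\le C/1800$, strongly convex–strongly concave problems require $\Omega\big((\tau+1)\sqrt{LC/(\sigma_u\sigma_v)}\log(1/\varepsilon)\big)$ iterations (Theorem 4). At $\tau=0$, this closes the polynomial gap in (3) in favor of the upper bound.

The main new ingredient is a piecewise quadratic function of four variables (Lemma 5). Near the solution, it acts as the bilinear link of the classical hard instances. Unlike that link, it gives no information about the next coordinate of either player.

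Section 2 fixes the model. Section 3 presents two methods and their rates, and Section 4 proves the lower bounds. Section 5 combines these results and discusses the choice of delay. Section 6 concludes.

## 2. Preliminaries

All norms are Euclidean, $t_+:=\max\{t,0\}$, and $P_{\mathcal Z}$ is the metric projection onto $\mathcal Z:=\mathcal X\times\mathcal Y$. We write $z=(z_u,z_v)$ for a point of $\mathbb R^p\times\mathbb R^r$.

**Assumption 1.** *The function $F$ is differentiable, convex–concave, and $(L,C)$-smooth, that is, for all arguments,*

$$\begin{aligned}\|\nabla_uF(u,v)-\nabla_uF(u',v')\|&\le L\|u-u'\|+C\|v-v'\|,\\ \|\nabla_vF(u,v)-\nabla_vF(u',v')\|&\le C\|u-u'\|+L\|v-v'\|.\end{aligned}$$

Throughout, $L,C>0$ and $C_0:=\min\{L,C\}$. Two different own-variable constants $L_u,L_v>0$ can be made equal to $\sqrt{L_uL_v}$ by a substitution $(u,v)\mapsto(tu,v/t)$. This changes neither $C$, nor the product of the radii, nor $\sigma_u\sigma_v$.

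Define

$$\Psi(x,z):=F(x_u,z_v)-F(z_u,x_v),\qquad T(x,z):=\big(\nabla_uF(x_u,z_v),-\nabla_vF(z_u,x_v)\big).$$

The *duality gap* is $\operatorname{Gap}(z):=\max_{x\in\mathcal Z}\Psi(z,x)$. We use three immediate facts:

- $\Psi(x,z)=-\Psi(z,x)$, and so $\Psi(z,z)=0$;
- $\Psi(\cdot,z)$ is convex, and its gradient $T(\cdot,z)$ is $L$-Lipschitz;
- $T(x,\cdot)$ is $C$-Lipschitz.

Fix an integer $\tau\ge0$. Both players use either the *constant* delays $\tau_k=\tau$ or the *cyclic* delays $\tau_k=k\bmod(\tau+1)$ from the experiments of [1]. In both cases,

$$k-\tau_k\le(\tau+1)\lfloor k/(\tau+1)\rfloor.\tag{4}$$

A *$\tau$-delayed method* is a deterministic rule that generates points $z[k]=(u[k],v[k])$, with $z[k]:=z[0]$ for $k<0$. At iteration $k$, it receives $T(z[k-\tau_k],z[k])$, which is the information (2). It then chooses $z[k+1]$ as an arbitrary function of the answers received so far. After $N$ iterations, it outputs $z[N]\in\mathcal Z$. Earlier points need not be feasible. The method knows the sets and all parameters, and no linear-span condition is imposed.

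We say that $\mathcal X,\mathcal Y$ have *radius $R$* if each contains the origin and lies in the ball of radius $R$ about it. Let $\mathcal N_\tau=\mathcal N_\tau(L,C,R,\varepsilon)$ be the least $N$ for which some $\tau$-delayed method guarantees $\operatorname{Gap}(z[N])\le\varepsilon$ in all dimensions, for all sets of radius $R$, and for all $F$ satisfying Assumption 1.

## 3. Delayed Extragradient Methods

In this section, Assumption 1 holds and the sets have radius $R$. The first method is intended for $C\ge L$, and the second for $C\le L$.

---

**Algorithm 1** Extragradient method with stale own variables

**Initialization:** Set $\gamma:=1/(C+L)$ and $y:=z_0:=0$.

**Iterative Step** (repeat $S$ times): Put $G_y(z):=T(y,z)+L(z-y)$. For $i=1,\dots,\tau+1$, compute

$$w_i:=P_{\mathcal Z}[z_{i-1}-\gamma G_y(z_{i-1})],\qquad z_i:=P_{\mathcal Z}[z_{i-1}-\gamma G_y(w_i)].$$

Replace $y$ by $y^+:=\frac1{\tau+1}\sum_iw_i$, and replace $z_0$ by $z_{\tau+1}$.

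**Output:** The average $\bar w$ of all points $w_i$ from all $S$ cycles.

---

**Algorithm 2** Extragradient method with accelerated own-variable steps

**Initialization:** Choose $J\ge1$. Set $\kappa:=2L/(J(J+1))$, $\lambda:=C+4\kappa$, and $z:=y:=0$.

**Subroutine** $\operatorname{Prox}(w,z,x_0)$: Set $\bar x_0:=x_0$. For $i=1,\dots,J$, compute

$$\begin{aligned}\tilde x_i&:=\tfrac{i-1}{i+1}\bar x_{i-1}+\tfrac2{i+1}x_{i-1},\\ x_i&:=\arg\min_{x\in\mathcal Z}\Big\{\langle T(\tilde x_i,w),x\rangle+\tfrac\lambda2\|x-z\|^2+\tfrac Li\|x-x_{i-1}\|^2\Big\},\\ \bar x_i&:=\tfrac{i-1}{i+1}\bar x_{i-1}+\tfrac2{i+1}x_i.\end{aligned}$$

Return $(\bar x_J,x_J)$.

**Iterative Step** (repeat $S$ times): Compute $(w,\cdot):=\operatorname{Prox}(z,z,z)$ and $(z^+,y^+):=\operatorname{Prox}(w,z,y)$. Replace $(z,y)$ by $(z^+,y^+)$.

**Output:** The average $\bar w$ of the $S$ points $w$.

---

**Remark 1.** *Both methods are built from known ideas. Algorithm 1 combines extragradient steps [5], sliding [15], and the quadratic majorants used in incremental methods [16]. It requires no additive splitting of $F$, and $G_y$ need not be monotone. Algorithm 2 is the extragradient method for equilibrium problems [17] with an accelerated inner solver [18]. Rates of its type are known without delay (see [12], and [10] for a related decoupled method). We include a short proof that avoids logarithmic factors.*

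### 3.1. Technical Lemmata

We first convert evaluations of $T$ into iterations.

**Lemma 1.** *For any $y$, a $\tau$-delayed method can evaluate $T(y,\cdot)$ at $\ell$ adaptively chosen points in at most $2(\ell+\tau)$ iterations.*

**Proof.** If $\tau=0$, the answers at $(y_u,z_v)$ and $(z_u,y_v)$ contain the two blocks of $T(y,z)$.

Let $\tau\ge1$. For constant delays, submit $y$ for $\tau$ iterations and then submit $\tau$ query points. For cyclic delays, submit $y$ at the start of a period and then submit $\tau$ query points. In either case, at most $2\tau$ iterations yield $\tau$ evaluations, and $2\tau\lceil\ell/\tau\rceil\le2(\ell+\tau)$. □

**Lemma 2.** *For all $y,w,x$,*

$$\Psi(w,x)\le\langle G_y(w),w-x\rangle+\tfrac L2\big(\|y-x\|^2-\|w-x\|^2\big).$$

**Proof.** Apply smoothness and convexity of $\Psi(\cdot,w)$ at $y$ to obtain

$$\Psi(w,x)=\Psi(w,w)-\Psi(x,w)\le\langle T(y,w),w-x\rangle+\tfrac L2\|w-y\|^2.$$

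Now use $\|w-y\|^2=2\langle w-y,w-x\rangle+\|y-x\|^2-\|w-x\|^2$. □

**Lemma 3.** *If $(\bar x,x_J)=\operatorname{Prox}(w,z,x_0)$, then for all $x\in\mathcal Z$,*

$$\Psi(\bar x,w)+\tfrac\lambda2\|\bar x-z\|^2+\tfrac\lambda2\|x-\bar x\|^2\le\Psi(x,w)+\tfrac\lambda2\|x-z\|^2+\kappa\big(\|x-x_0\|^2-\|x-x_J\|^2\big).$$

**Proof.** Let $g:=\Psi(\cdot,w)$, let $l_i\le g$ be its linearization at $\tilde x_i$, and put $A_i:=i(i+1)/2$. Since $\bar x_i-\tilde x_i=(i/A_i)(x_i-x_{i-1})$ and $i^2\le2A_i$, smoothness gives

$$A_ig(\bar x_i)\le A_{i-1}g(\bar x_{i-1})+i\,l_i(x_i)+L\|x_i-x_{i-1}\|^2.$$

The strong convexity of the problem defining $x_i$ gives

$$\begin{aligned}i\,l_i(x_i)+L\|x_i-x_{i-1}\|^2\le{}&i\,g(x)+\tfrac{i\lambda}2\big(\|x-z\|^2-\|x_i-z\|^2-\|x-x_i\|^2\big)\\&+L\big(\|x-x_{i-1}\|^2-\|x-x_i\|^2\big).\end{aligned}$$

Combine these inequalities, sum over $i$, and divide by $A_J$. Jensen's inequality for $\bar x=\sum_iix_i/A_J$ completes the proof. □

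### 3.2. Bounds for the Duality Gap

**Theorem 1.** *Algorithm 1 uses at most $6(\tau+1)S$ iterations and satisfies*

$$\operatorname{Gap}(\bar w)\le\frac{(C+(\tau+2)L)R^2}{(\tau+1)S}.$$

**Proof.** Fix $x\in\mathcal Z$. The two projections and the $(1/\gamma)$-Lipschitz continuity of $G_y$ give

$$\begin{aligned}2\gamma\langle G_y(w_i),z_i-x\rangle&\le\|z_{i-1}-x\|^2-\|z_i-x\|^2-\|z_i-z_{i-1}\|^2,\\ 2\gamma\langle G_y(z_{i-1}),w_i-z_i\rangle&\le\|z_i-z_{i-1}\|^2-\|w_i-z_i\|^2-\|w_i-z_{i-1}\|^2,\\ 2\gamma\langle G_y(w_i)-G_y(z_{i-1}),w_i-z_i\rangle&\le\|w_i-z_{i-1}\|^2+\|w_i-z_i\|^2.\end{aligned}$$

Add them, apply Lemma 2, and sum over one cycle. By Jensen's inequality for $y^+$,

$$\sum_i\Psi(w_i,x)\le\frac{C+L}2\big(\|z_0-x\|^2-\|z_{\tau+1}-x\|^2\big)+\frac{(\tau+1)L}2\big(\|y-x\|^2-\|y^+-x\|^2\big).$$

Both differences telescope over the cycles. The claim follows from $\|x\|^2\le2R^2$ and the convexity of $\Psi(\cdot,x)$. Lemma 1 with $\ell=2(\tau+1)$ gives the iteration count. □

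**Theorem 2.** *Algorithm 2 uses at most $4(\tau+1)JS$ iterations and satisfies*

$$\operatorname{Gap}(\bar w)\le\Big(C+\frac{12L}{J^2}\Big)\frac{R^2}S.$$

**Proof.** Fix $x\in\mathcal Z$, and put $\Delta:=\|w-z\|^2+\|z^+-w\|^2$. Apply Lemma 3 to the first call at the point $z^+$, and to the second call at the point $x$. Adding the results gives

$$\begin{aligned}\Psi(w,x)\le{}&\big[\Psi(z^+,z)-\Psi(w,z)-\Psi(z^+,w)+\Psi(w,w)\big]-\tfrac\lambda2\Delta+\kappa\|z^+-z\|^2\\&+\tfrac\lambda2\big(\|x-z\|^2-\|x-z^+\|^2\big)+\kappa\big(\|x-y\|^2-\|x-y^+\|^2\big).\end{aligned}$$

The bracket is the integral of $T(\cdot,z)-T(\cdot,w)$ along the segment from $w$ to $z^+$. It is therefore at most $C\|z-w\|\|z^+-w\|\le C\Delta/2$. Since $\|z^+-z\|^2\le2\Delta$ and $\lambda=C+4\kappa$, the first line on the right-hand side is nonpositive.

Telescoping yields $\operatorname{Gap}(\bar w)\le(C+6\kappa)R^2/S$. There are $2JS$ evaluations of $T$, and each costs at most $2(\tau+1)$ iterations by Lemma 1. □

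## 4. Lower Bounds

We use the classical resisting-oracle argument and quadratic chain [4,19], together with a bilinear chain as in [6,11]. Alternating long quadratic chains with nonlinear terms is an idea from nonconvex lower bounds [20,21]. The difficulty here is to do this while keeping the function convex–concave and its gap large.

### 4.1. Technical Lemmata

Let $E_m\subset\mathbb R^n$ consist of the vectors whose coordinates after the $m$th are zero. Consider a differentiable function $f(x,y)$ on $\mathbb R^n\times\mathbb R^n$. We call it a *chain* if both partial gradients map $E_m\times E_m$ into $E_{m+1}$ for all $m\ge0$. We call it an *own-variable chain* if, for all $m\ge0$,

$$\nabla_xf(E_m\times E_{m+1})\subset E_{m+1}\quad\text{and}\quad\nabla_yf(E_{m+1}\times E_m)\subset E_{m+1}.$$

**Lemma 4.** *Suppose that $f$ is an own-variable chain and $\ell=\tau+1$, or that $f$ is a chain and $\ell=1$. Let $\sigma_u,\sigma_v\ge0$ and $p=r=n+N+1$. For every $\tau$-delayed method, there are $U,V\in\mathbb R^{p\times n}$ with orthonormal columns such that its run on*

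$$F(u,v):=f(U^\top u,V^\top v)+\tfrac{\sigma_u}2\|u-UU^\top u\|^2-\tfrac{\sigma_v}2\|v-VV^\top v\|^2\tag{5}$$

*satisfies $U^\top u[N],\,V^\top v[N]\in E_{\lceil N/\ell\rceil}$.*

**Proof.** We choose the columns during the run. Immediately after the method produces $z[\min\{(j-1)\ell,N\}]$, choose the $j$th column of $U$ orthogonal to the earlier columns and to all points $u[k]$ produced so far. Do the same for $V$. The dimension permits these choices, and they ensure that

$$U^\top u[k],\,V^\top v[k]\in E_{\lceil k/\ell\rceil}\qquad(0\le k\le N).$$

It remains to check that each answer is determined by the columns already chosen. At iteration $k$, put $m:=\lfloor k/\ell\rfloor$. All columns of index at most $m+1$ are then fixed. In the first case, (4) places the coordinates of the stale arguments in $E_m$, while those of the current arguments lie in $E_{m+1}$. In the second case, all of them lie in $E_m$.

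Thus, the relevant partial gradients of $f$ lie in $E_{m+1}$. These gradients, and those of the last two terms in (5), involve only fixed columns. Hence, all answers agree with the final function $F$. □

If $f$ satisfies Assumption 1 and $\sigma_u,\sigma_v\le L$, then so does the function (5).

We now define the link. Let $h(t):=t_+^2/2$. For real $a,a',b,b'$, put $\omega:=(b-b')-(a-a')$ and

$$\begin{aligned}\pi(a,a',b,b')&:=2h(-\omega-a')-2h(\omega-b')+3h(\omega)-3h(-\omega),\\ \phi(a,a',b,b')&:=\pi+(ab'-a'b)-\tfrac12(a-a')^2+\tfrac12(b-b')^2,\\ \theta(a,a',b,b')&:=\pi+\tfrac52(a-a')^2-\tfrac52(b-b')^2.\end{aligned}$$

The minimizing player controls $(a,a')$, and the maximizing player controls $(b,b')$. Note that

$$\phi+3(a-a')^2-3(b-b')^2=\theta+ab'-a'b.\tag{6}$$

**Lemma 5.** *The following statements hold:*

*(i) $\nabla\phi(0)=0$, and $\partial_{a'}\phi=\partial_{b'}\phi=0$ whenever $a'=b'=0$.*

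*(ii) $\theta$ is convex in $(a,a')$ and concave in $(b,b')$.*

*(iii) $\theta$ and $\nabla\theta$ vanish whenever $a=a'\ge0$ and $b=b'\ge0$.*

*(iv) $\nabla\phi$ is $43$-Lipschitz.*

**Proof.** (i) The first claim is clear. At $a'=b'=0$, we have $\omega=b-a$ and

$$\begin{aligned}\partial_{a'}\pi&=-4(-\omega)_+-2\omega_++3\omega_++3(-\omega)_+=\omega,\\ \partial_{b'}\pi&=2(-\omega)_++4\omega_+-3\omega_+-3(-\omega)_+=\omega.\end{aligned}$$

At the same point, both derivatives of $\phi-\pi$ equal $a-b=-\omega$.

(ii) Fix $(b,b')$. The terms $2h(-\omega-a')$ and $3h(\omega)$ are convex. The function $-2h(\omega-b')-3h(-\omega)$ depends only on $a-a'$ and has a $5$-Lipschitz derivative in that variable. Adding $\frac52(a-a')^2$ makes it convex.

Now fix $(a,a')$. The two negative terms of $\pi$ are concave. The sum of its two positive terms depends only on $b-b'$ and has a $5$-Lipschitz derivative. Subtracting $\frac52(b-b')^2$ makes that sum concave.

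(iii) At these points, $\omega=0$ and every argument of $h$ is nonpositive.

(iv) The linear forms $-\omega-a'$, $\omega-b'$, and $\omega$ have squared norms $7$, $7$, and $4$. The derivative of $3h(t)-3h(-t)$ is $3|t|$. Hence, $\nabla\pi$ has Lipschitz constant at most $14+14+12$. The bilinear term adds $1$, and the two squares together add $2$. □

Part (i) is what a bilinear link cannot provide: the next pair of coordinates receives no gradient, whatever the values of the present pair. The link itself is not convex–concave, but by (6) a quadratic term repairs this. We spread that quadratic term over $s$ coordinates, which a method must discover one at a time.

Fix integers $s,K\ge1$ and numbers $\alpha,\beta\ge0$ and $\nu_u,\nu_v\in[0,1]$. Put $n:=sK$. For $x\in\mathbb R^n$, define

$$\hat x_0:=\alpha,\qquad\hat x_i:=\begin{cases}x_i/\sqrt s,&\text{if }s\text{ divides }i,\\x_i,&\text{otherwise,}\end{cases}\qquad(1\le i\le n).$$

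Define $\hat y$ in the same way, with $\hat y_0:=\beta$. Write $a_j:=\hat x_{js}$, $b_j:=\hat y_{js}$, and $Q(\hat x):=s\sum_{i=1}^n(\hat x_{i-1}-\hat x_i)^2$. A subscript $j$ on $\phi$, $\pi$, $\theta$, or $\omega$ denotes evaluation at $(a_{j-1},a_j,b_{j-1},b_j)$. The hard function is

$$f(x,y):=\sum_{j=1}^K\phi_j+4Q(\hat x)-4Q(\hat y)+\frac12\sum_{j=1}^K(\nu_ua_j^2-\nu_vb_j^2).\tag{7}$$

**Lemma 6.** *The function (7) has the following properties:*

*(i) It is an own-variable chain.*

*(ii) It is $(120s,120/s)$-smooth.*

*(iii) It is convex in $x$ with modulus $\nu_u/(3s)$ and concave in $y$ with modulus $\nu_v/(3s)$.*

*(iv) Let $\nu_u=\nu_v=0$, and define $x^\circ,y^\circ$ by $\hat x^\circ\equiv\alpha$ and $\hat y^\circ\equiv\beta$. Then $\|x^\circ\|^2\le2n\alpha^2$, $\|y^\circ\|^2\le2n\beta^2$, and*

$$f(x,y^\circ)-f(x^\circ,y)\ge2\alpha\beta\qquad\text{whenever }x_n=y_n=0.$$

**Proof.** (i) Let $x\in E_m$, $y\in E_{m+1}$, and $i\ge m+2$. The quadratic terms contribute nothing to $\partial_{x_i}f$, since $\hat x$ vanishes from index $i-1$ onward. The links contribute only if $i=js$. In that case, $a_j=b_j=0$, so $\partial_{a_j}\phi_j=0$ by Lemma 5(i). If $j<K$, all four arguments of $\phi_{j+1}$ vanish, and so does its gradient. The argument for $\nabla_yf$ is the same.

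(ii) Separate the odd and even indices $j$. By Lemma 5(iv), the gradient of $\sum_j\phi_j$ is $86$-Lipschitz in $(a,b)$, and hence $(86/s)$-Lipschitz in $(x,y)$. The remaining terms do not couple the players. They add at most $32s+1/s$ to each own-variable constant.

(iii) Let $I_j:=\{(j-1)s+1,\dots,js\}$. Expanding squares gives

$$Q(\hat x)=\sum_j(a_{j-1}-a_j)^2+Q_0(\hat x),\qquad Q_0(\hat x):=s\sum_j\sum_{i\in I_j}\Big(\hat x_{i-1}-\hat x_i-\frac{a_{j-1}-a_j}s\Big)^2.\tag{8}$$

Put $B(x,y):=\sum_j(a_{j-1}b_j-a_jb_{j-1})$. By (6) and (8),

$$f=\sum_j\theta_j+B+3Q_0(\hat x)-3Q_0(\hat y)+\Big[Q(\hat x)+\frac{\nu_u}2\sum_ja_j^2\Big]-\Big[Q(\hat y)+\frac{\nu_v}2\sum_jb_j^2\Big].\tag{9}$$

Every term, taken with its sign, is convex–concave.

The Hessian of the first bracket does not depend on $\alpha$, so we may take $\alpha=0$ to bound it. Let $Q^{(j)}$ be the part of $Q$ with $i\in I_j$. By the Cauchy–Schwarz inequality, $(\hat x_i-a_j)^2\le Q^{(j)}$ for $i\in I_j$. Therefore,

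$$\sum_{i\in I_j}x_i^2\le sa_j^2+(s-1)\big(2a_j^2+2Q^{(j)}\big)\le3sa_j^2+2sQ^{(j)}.$$

Thus, the first bracket is a quadratic form bounded below by $\nu_u\|x\|^2/(6s)$. The second bracket is treated in the same way.

(iv) The norm bounds follow from $\|x^\circ\|^2=K(2s-1)\alpha^2$ and its analogue for $y^\circ$. By Lemma 5(ii) and (iii), each $\theta_j$ is nonnegative at $(x,y^\circ)$ and nonpositive at $(x^\circ,y)$. Since $Q$ and $Q_0$ vanish on constant sequences, (9) gives

$$f(x,y^\circ)-f(x^\circ,y)\ge B(x,y^\circ)-B(x^\circ,y)=\beta(\alpha-a_K)+\alpha(\beta-b_K).\tag{10}$$

Finally, $a_K=b_K=0$. □

### 4.2. Bounds for Convex–Concave Problems

**Theorem 3.** *Let $R_u,R_v>0$, $N\ge0$, and $M:=\lceil N/(\tau+1)\rceil$. For every $\tau$-delayed method, there is a finite-dimensional instance satisfying Assumption 1, with $\mathcal X,\mathcal Y$ the balls of radii $R_u,R_v$ about the origin, such that*

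$$\operatorname{Gap}(z[N])\ge\max\Big\{\frac{C_0R_uR_v}{120\big(1+2M\sqrt{C_0/L}\big)},\ \frac{CR_uR_v}{N+1},\ \frac{LR_u^2}{8(M+1)^2}\Big\}.$$

**Proof.** We give one instance for each term. Each time, we apply Lemma 4 with $\sigma_u=\sigma_v=0$.

For the first term, take $\nu_u=\nu_v=0$ and

$$s:=\big\lfloor\sqrt{L/C_0}\big\rfloor,\qquad K:=\lfloor M/s\rfloor+1,\qquad\alpha:=\frac{R_u}{\sqrt{2n}},\qquad\beta:=\frac{R_v}{\sqrt{2n}}.$$

By Lemma 6, the function $(C_0s/120)f$ is a convex–concave own-variable chain. It is $(C_0s^2,C_0)$-smooth, and hence $(L,C)$-smooth. Since $n=sK>M$, the last coordinates of $U^\top u[N]$ and $V^\top v[N]$ vanish. The points $Ux^\circ$ and $Vy^\circ$ are feasible, so

$$\operatorname{Gap}(z[N])\ge\frac{C_0s}{120}\cdot2\alpha\beta=\frac{C_0R_uR_v}{120K}.$$

Since $s\ge\frac12\sqrt{L/C_0}$, we have $K\le1+2M\sqrt{C_0/L}$.

The other two instances are classical. For both, take $s=1$, $\alpha=R_u/\sqrt n$, and $\beta=R_v/\sqrt n$, so that $Ux^\circ$ and $Vy^\circ$ are again feasible.

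With $n=N+1$, the function $(C/2)B$ is a $(0,C)$-smooth chain. The identity in (10) gives a gap of at least $C\alpha\beta=CR_uR_v/n$.

With $n=M+1$, the function $(L/8)Q(\hat x)$ is an $(L,0)$-smooth own-variable chain. It vanishes at $x^\circ$, and $Q(\hat x)\ge\alpha^2/n$ when $x_n=0$. The gap is therefore at least $LR_u^2/(8n^2)$. □

### 4.3. Bounds for Strongly Convex–Strongly Concave Problems

**Theorem 4.** *Let $0<\sigma_u,\sigma_v\le C_0/1800$ and $N\ge0$. For every $\tau$-delayed method, there is a finite-dimensional unconstrained instance that satisfies Assumption 1 and is $\sigma_u$-strongly convex and $\sigma_v$-strongly concave, with the following property. Its saddle point has $u^*\ne0$ and $v^*\ne0$, and*

$$\min\Big\{\frac{\|u[N]-u^*\|}{\|u^*\|},\frac{\|v[N]-v^*\|}{\|v^*\|}\Big\}\ge\frac13\exp\Big(-720\sqrt{\frac{\sigma_u\sigma_v}{LC_0}}\,\frac N{\tau+1}\Big).$$

**Proof.** By exchanging the players, we may assume that $\sigma_u\ge\sigma_v$. Put

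$$s:=\big\lfloor\sqrt{L/C_0}\big\rfloor,\qquad\rho:=\sqrt{\sigma_u/\sigma_v},\qquad t:=360\sqrt{\sigma_u\sigma_v}/C_0,\qquad q:=e^{-t}.$$

Then $t\le\rho t\le1/5$. The numbers $\eta_1:=q^{-1}-q$ and $\eta_2:=q^{-1}-2+q$ satisfy $2t\le\eta_1\le2.1t$ and $0\le\eta_2\le1.1t^2$. In (7), take $\alpha=1$, $\beta=\rho$, and

$$\nu_u:=\rho\eta_1+(10-3\rho)\eta_2,\qquad\nu_v:=\frac{\eta_1+(4\rho+3)\eta_2}{\rho}.$$

Both numbers are at most $\rho\eta_1+7\eta_2<1$. Moreover, $\nu_u\ge\rho(\eta_1-3\eta_2)\ge\rho t$ and $\nu_v\ge t/\rho$. By Lemma 6, the function $(C_0s/120)f$ is an $(L,C)$-smooth own-variable chain with moduli $C_0\nu_u/360\ge\sigma_u$ and $C_0\nu_v/360\ge\sigma_v$.

We next locate its saddle point $(x^*,y^*)$. Let $(\tilde x,\tilde y)$ be the point with $a_j=q^j$ and $b_j=\rho q^j$ whose hatted coordinates are interpolated linearly between multiples of $s$. At this point, the gradients of the $Q_0$ terms vanish. Since $q\ge1/2$, we also have

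$$0\le\omega_j=(\rho-1)(1-q)q^{j-1}\le b_j.$$

Therefore, $\pi_j$ has the same gradient there as $\frac32\omega_j^2$. For $1\le j<K$, Equations (7) and (8) give

$$\begin{aligned}\partial_{a_j}f&=3(\omega_j-\omega_{j+1})+b_{j+1}-b_{j-1}+7(2a_j-a_{j-1}-a_{j+1})+\nu_ua_j\\&=q^j\big[3(\rho-1)\eta_2-\rho\eta_1-7\eta_2+\nu_u\big]=0,\\ \partial_{b_j}f&=3(\omega_{j+1}-\omega_j)+a_{j-1}-a_{j+1}-7(2b_j-b_{j-1}-b_{j+1})-\nu_vb_j\\&=q^j\big[-3(\rho-1)\eta_2+\eta_1+7\rho\eta_2-\rho\nu_v\big]=0.\end{aligned}$$

The two derivatives at $j=K$ are $O(q^K)$, with a constant independent of $K$. The moduli are also independent of $K$. Strong monotonicity of $(\nabla_xf,-\nabla_yf)$ therefore implies that $\|(x^*,y^*)-(\tilde x,\tilde y)\|\to0$ as $K\to\infty$.

Put $j_0:=\lceil N/((\tau+1)s)\rceil$. Each block $I_{j+1}$ of $\tilde x$ is $q$ times the preceding block. Hence,

$$\frac{\operatorname{dist}(\tilde x,E_{j_0s})^2}{\|\tilde x\|^2}=\frac{q^{2j_0}-q^{2K}}{1-q^{2K}}\longrightarrow q^{2j_0},$$

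and the same holds for $\tilde y$. Since $\|\tilde x\|,\|\tilde y\|\ge q$, we can fix $K$ so large that $x^*,y^*\ne0$ and

$$\operatorname{dist}(x^*,E_{j_0s})\ge\tfrac12q^{j_0}\|x^*\|,\qquad\operatorname{dist}(y^*,E_{j_0s})\ge\tfrac12q^{j_0}\|y^*\|.$$

Apply Lemma 4 to $(C_0s/120)f$ with the given $\sigma_u,\sigma_v$. The resulting function (5) has the required moduli and the saddle point $(Ux^*,Vy^*)$. The vectors $U^\top u[N]$ and $V^\top v[N]$ lie in $E_{j_0s}$, so both relative errors are at least

$$\tfrac12q^{j_0}\ge\tfrac12e^{-1/5}\exp\Big(-\frac ts\cdot\frac N{\tau+1}\Big).$$

The bound $t/s\le720\sqrt{\sigma_u\sigma_v/(LC_0)}$ completes the proof. □

**Remark 2.** *Take $\tau=0$ and $C\le L$. In the range of Theorem 4, the term $LC/(\sigma_u\sigma_v)$ dominates the upper bound in (3), and the theorem matches it. Outside this range, that term is at most $1800L/\min\{\sigma_u,\sigma_v\}$, so the two bounds in (3) already agree. Thus, the rate of [12] is optimal among deterministic methods, up to logarithms of the condition numbers. For example, if $\sigma_u=\sigma_v=1$ and $C=\sqrt L$ with $L$ large, the lower bound rises from order $L^{1/2}\log(1/\varepsilon)$ to order $L^{3/4}\log(1/\varepsilon)$.*

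## 5. Optimal Complexity and the Choice of Delay

**Theorem 5.** *Let $L,C,R>0$, $\tau\ge0$, and $0<\varepsilon\le LR^2/200$. For both constant and cyclic delays,*

$$\mathcal N_\tau=\Theta\Big(\frac{CR^2}\varepsilon+(\tau+1)\Big[\frac{\sqrt{LC_0}\,R^2}\varepsilon+\sqrt{\frac{LR^2}\varepsilon}\Big]\Big),\tag{11}$$

*with absolute constants. Consequently,*

$$\mathcal N_\tau/\mathcal N_0=\Theta\big(1+\tau\min\{1,L/C\}\big).\tag{12}$$

**Proof.** We begin with the upper bound. If $C\ge L$, Theorem 1 gives $\mathcal N_\tau\le12(C+(\tau+2)L)R^2/\varepsilon$.

If $C\le L$, put $C_1:=\max\{C,\varepsilon/R^2\}\le L$. Apply Theorem 2 with $J:=\lceil\sqrt{L/C_1}\rceil$ and $S:=\lceil13C_1R^2/\varepsilon\rceil$. The gap is at most $\varepsilon$, and

$$\mathcal N_\tau\le112(\tau+1)\frac{\sqrt{LC_1}R^2}\varepsilon\le112(\tau+1)\Big[\frac{\sqrt{LC}R^2}\varepsilon+\sqrt{\frac{LR^2}\varepsilon}\Big].$$

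For the lower bound, suppose that $N$ iterations suffice, and apply Theorem 3 with $R_u=R_v=R$. Its third term gives $M+1\ge\sqrt{LR^2/(8\varepsilon)}\ge5$. Hence,

$$N>(\tau+1)(M-1)\ge(\tau+1)(M+1)/2,$$

which yields the last term of (11). Its second term gives $2N\ge N+1\ge CR^2/\varepsilon$.

If $C_0R^2\ge240\varepsilon$, its first term gives $M\ge\sqrt{LC_0}R^2/(480\varepsilon)$. Otherwise, $\sqrt{LC_0}R^2/\varepsilon\le\sqrt{240}\sqrt{LR^2/\varepsilon}$, so the middle term of (11) is already accounted for.

Finally, (11) has order $(C+(\tau+1)L)R^2/\varepsilon$ when $C\ge L$, and order $(\tau+1)\mathcal N_0$ when $C\le L$. This proves (12). □

Equation (12) gives a worst-case answer to the question of [1] for smooth problems. A delay changes the complexity by only a constant factor exactly when $\tau=O(1+C/L)$. Beyond this level, the complexity grows linearly in $\tau$. Taking $F_i=F/m$ shows that the lower bounds also hold for finite sums whose components share these delays, and in particular for the incremental method of [1].

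**Remark 3.** *Suppose that both arguments are stale. The proof of Lemma 4 then applies to every chain with $\ell=\tau+1$, so $N+1$ can be replaced by $M+1$ in Theorem 3. Waiting for each answer gives a matching upper bound, and the complexity becomes $\Theta((\tau+1)\mathcal N_0)$, in line with [8]. Keeping the opponent current, as proposed in [1,2], therefore saves a factor $\Theta(\min\{\tau+1,C/L\})$ when $C\ge L$. It saves only a constant factor when $C\le L$.*

**Remark 4.** *Suppose that $F(u,v)=g_1(u)+\langle u,Av\rangle-g_2(v)$. Then*

$$T(y,0)=(\nabla g_1(y_u),\nabla g_2(y_v)),\qquad T(y,z)-T(y,0)=(Az_v,-A^\top z_u).$$

*Mirror-prox sliding [15] reaches gap $\varepsilon$ with $n_1=O(\sqrt{LR^2/\varepsilon})$ evaluations of the first map and $O(n_1+CR^2/\varepsilon)$ evaluations of the second. By Lemma 1, this takes*

$$O\big(CR^2/\varepsilon+(\tau+1)\sqrt{LR^2/\varepsilon}\big)$$

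*iterations. The middle term of (11) is thus caused by non-bilinear coupling. The test problems of [1] are bilinearly coupled, and for such problems any fixed delay is asymptotically free as $\varepsilon\to0$.*

## 6. Conclusions

We determined the dimension-free deterministic complexity of smooth convex–concave minimax optimization with stale own variables and current opponent variables. For equal radii and a common constant or cyclic delay, the delay costs a factor $\Theta(1+\tau\min\{1,L/C\})$. The lower bound rests on a piecewise quadratic link that retains the difficulty of a bilinear chain while hiding its next coordinates. The same link shows that general coupling can be polynomially harder than bilinear coupling even without delay, and it closes the gap in (3) up to logarithmic factors.

Our lower bounds do not cover general randomized methods, and the dimension of the hard instances grows with the number of iterations. The randomized complexity and the case of different delay bounds for the two players are left open.
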